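# The Query Cost of Causal Discovery with Mistyped Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Typed causal models arrange $d$ variables into $k$ ordered types, and metadata can be used to predict the type of each variable. Correct predictions reduce causal discovery to $O(d^2)$ conditional independence tests. We determine what wrong predictions cost. Assume a faithful independence oracle and at most $m$ mistyped variables, where $m$ is fixed and $\max\{2,m+1\}\le k\le d$. The worst-case number of tests needed to recover the Markov equivalence class is then $\Theta(d^2k^m+d^{(m+1)/2})$ for odd $m$ and $\Theta(d^2k^m+kd^{m/2})$ for even $m$. The upper bounds are deterministic, and the lower bounds hold for adaptive randomized algorithms. Thus, for fixed $k\ge6$, four errors cost a constant factor and a fifth costs a factor $d$. For fixed even $k\ge4$, we also show that the cost without metadata is $\Theta(d^{k/2})$. Neither predictions with $k-1$ errors nor metadata from a fixed nondegenerate Gaussian mixture lower this worst-case order.

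## 1 INTRODUCTION

The variables of a large system often fall into a few kinds, such as injuries, nerve disorders and symptoms, with causation running from one kind to the next. Descriptions of the variables usually suggest which kind each belongs to. Such suggestions are valuable, but they are seldom all correct.

Brouillard et al. [2026] formalize this idea through typed directed acyclic graphs (t-DAGs) with latent types. They prove that a large random t-DAG is identifiable when metadata determine the types and the Markov equivalence class (MEC) has been recovered. Their proof builds a classifier from metadata to layers whose error rate vanishes. They also argue that typing makes discovery itself easier, and they transfer a learned metadata model to a new graph.

This suggests a strengthening of their result: use the classifier to recover the MEC efficiently, instead of assuming that the MEC is known. A perfect classifier achieves this with one conditional independence (CI) test per pair of variables. If it makes $m$ errors, trying every set of suspects takes $O(d^{m+2})$ tests. One might hope for much better when types are large, since a few errors are then outnumbered by correct labels.

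In this work, we determine how far this strengthening can go. With few types, the exponent in $m$ is halved, and no further improvement is possible. In particular, a vanishing error rate need not save more than a constant factor over having no metadata.

**Contributions:**

- We give a deterministic algorithm that recovers the MEC from a faithful CI oracle and predicted types with at most $m$ errors (Section 4).
- We construct two families of t-DAGs showing that its number of tests is optimal, up to a factor depending only on $m$, whenever $\max\{2,m+1\}\le k\le d$ (Sections 5.1 and 5.2).
- For fixed even $k\ge4$, we show that $k-1$ errors, or a fixed amount of Gaussian noise in the metadata, make the worst case as costly as having no metadata, up to a constant factor (Section 5.3).

## 2 BACKGROUND

In this section, we collect the standard facts that the proofs use.

**Graphs.** Let $G$ be a DAG on a set $V$ of $d$ vertices. The *family* of a vertex consists of the vertex and its parents. The *moral graph* joins two vertices when they share a family. The set $\mathrm{An}(W)$ consists of $W$ and its ancestors. A vertex is not its own descendant. We write $\triangle$ for symmetric difference.

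**Separation.** We write $u\perp v\mid C$ when $C\setminus\{u,v\}$ d-separates $u$ and $v$. This holds exactly when $C\setminus\{u,v\}$ separates them in the moral graph of $G[\mathrm{An}(C\cup\{u,v\})]$ [Lauritzen et al., 1990]. We call this the *moralization criterion*. It implies the *local Markov property*: $u\perp v\mid C$ if $C$ contains all parents and no descendant of $v$, and $u$ is neither a parent nor a descendant of $v$.

**Markov equivalence.** The MEC is determined by the skeleton and the v-structures [Verma and Pearl, 1990]. Adjacent vertices are never separated. If $u\perp v\mid C$, a common neighbor of $u$ and $v$ is their common child exactly when it lies outside $C$. To recover the MEC, it therefore suffices to find a separating set for every nonadjacent pair.

**Chordal graphs.** A vertex is *simplicial* if its neighbors form a clique. A graph is *chordal* exactly when it can be emptied by repeatedly deleting simplicial vertices [Fulkerson and Gross, 1965]. Charging each clique to its first deleted vertex shows that such a graph has at most $d$ maximal cliques. It also shows that, for fixed $j\ge1$, there are $O(dw^{j-1})$ cliques of size at most $j$, where $w$ bounds the clique size.

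## 3 SETTING

### 3.1 TYPING ASSUMPTIONS

A t-DAG in the sense of Brouillard et al. [2026] has an acyclic type graph and no edge within a type. Numbering the types in topological order gives the following description.

**Definition 1** (Typing). *A typing of $G$ with $k$ types is a map $T:V\to\{1,\dots,k\}$ with $T(u)<T(v)$ for every edge $u\to v$. Some types may be unused.*

**Definition 2** (Mistyped variables). *A labelling $\hat T:V\to\{1,\dots,k\}$ has at most $m$ errors if it differs from some typing $T$ of $G$ on at most $m$ vertices. Having fixed such a $T$, we call these vertices mistyped and the others correct.*

The labelling represents the output of a metadata classifier. The learner does not know which labels are wrong.

### 3.2 QUERY MODEL

The learner receives $d$, $k$, $m$ and $\hat T$. A *test* asks whether $u\perp v\mid C$. This models exact CI testing in a distribution that is Markov and faithful to $G$. Tests may be chosen adaptively, and neither degrees nor conditioning sets are bounded.

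**Definition 3** (Query cost). *$Q(d,k,m)$ is the least $q$ such that some randomized algorithm makes at most $q$ tests and, for every $G$ and every labelling with at most $m$ errors, returns the MEC with probability at least $2/3$.*

Implicit constants depend only on $m$ unless stated otherwise.

## 4 METHOD

Our algorithm cuts the graph into ordered blocks until every vertex has few candidate parents in its own block. The first cuts come from pairs of variables that share a type and a child.

### 4.1 BLOCKS AND SCREENS

We maintain an ordered partition of $V$ into *blocks*, with no edge of $G$ pointing to an earlier block. Initially there is one block. The *local family* of $v$ is the part of its family in its block. Let $\Gamma$ join two vertices when they share a local family. Refining the partition can only remove edges from $\Gamma$.

Let $B$ be the block of $v$, and let $P$ be the union of the earlier blocks. To *try* $C$ on $(u,v)$ is to test
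$$u\perp v\mid P\cup(C\cap B).$$
A *screen* for $v$ is a set that contains all parents of $v$ in $B$ and no descendant of $v$. Screens remain screens under refinement. By the local Markov property, trying a screen for $v$ returns independence whenever $u$ is neither a parent nor a descendant of $v$.

**Proposition 1** (Splitting). *One test decides whether $uv\in\Gamma$. Given an edge $uv\in\Gamma$ and a set that separates $u$ and $v$ in $G$, at most $d$ tests split their block in two so that $uv$ leaves $\Gamma$.*

A run has fewer than $d$ splits, which cost $O(d^2)$ tests in total. To locate screens, we use a *cover*: a list of at most $d$ cliques of $\Gamma$ such that each local family lies in one of them. After further splits, these sets still contain all local families.

**Proposition 2** (Covers).
1. *A plain cover can be computed with at most $kd^2$ tests.*
2. *With $O(d^2)$ tests, plus $O(d^2)$ for each split made, one can refine the partition until $\Gamma$ is chordal and known. Its maximal cliques then form a cover, which we call chordal.*

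Both propositions are proved in Appendix A.

To avoid recomputing $\Gamma$, we store a supergraph $H\supseteq\Gamma$, initially complete. A split removes from $H$ the separated edge and all edges between the two new blocks. Whenever the algorithm *selects* a bounded number of edges of $H$, it first tests whether they belong to $\Gamma$. If one does not, it deletes that edge from $H$ and restarts the current loop iteration. These restarts cost $O(d^2)$ tests in total.

### 4.2 ALGORITHM

Put $L_t=\{v:\hat T(v)\le t\}$. If $m=0$, then $L_{\hat T(v)}$ is a screen for $v$, and $d^2$ tests suffice. Assume $m\ge1$.

**Stage 1: Bounding cliques.** Call a label *thin* if $H$ has no clique of $m+2$ vertices with that label. We keep an interval $[a,b]$, initially $[1,k]$, outside which all labels are thin. A vertex is *outer* if its label is outside $[a,b]$.

A *guess* is a set $F\subseteq V$ with $|F|\le m/2$. Arrange all guesses in a cycle, with a pointer at the current guess. While $a\le b$, do the following.

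1. If $a$ is thin, increase $a$ by one. Otherwise, if $b$ is thin, decrease $b$ by one.
2. If neither was thin, select the edges of an $(m+2)$-clique with label $a$ and of one with label $b$. Try every set of the list $\mathcal L(F)$ on these edges, where $F$ is the current guess. At the first independence, split and keep the guess. If there is none, advance the pointer.

To define $\mathcal L(F)$, let $j=m-2|F|$ and let $t$ range over $\{a-1,b\}$. Let $K$ range over the current cover. Unless stated otherwise, $J$ ranges over sets of outer vertices of $K$.

- If $m\ge5$, take the sets $L_t\triangle F\triangle J$ with $|J|\le j$, and the sets $K\cap(L_t\triangle F\triangle J)$ with $|J|\le j-1$.
- If $m\le4$ and $j\ge2$, take the sets $K\cap(L_t\triangle F\triangle J)$ with $|J|\le j$.
- If $m\le4$ and $j\le1$, take the sets $L_t\triangle F\triangle J$ for all $J\subseteq V$ with $|J|\le j$.

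Repeated sets are listed once. A cover is computed initially and after each change of $[a,b]$. It is chordal if $m\ge5$ and plain if $2\le m\le4$. None is needed here if $m=1$.

**Stage 2: Bounding neighborhoods.** Compute a plain cover. Fix a total order of $V$ along which labels do not decrease, and let $N(v)$ be the set of $H$-neighbors that precede $v$. Process each vertex $v$ in turn.

While $N(v)$ contains $m+1$ disjoint pairs that are nonadjacent in $H$, select the edges from those $2m+2$ vertices to $v$. Try on them all sets
$$K\cap(L_{\hat T(v)}\triangle J),\qquad K\text{ in the cover},\quad J\subseteq K,\quad |J|\le m. \tag{1}$$
At the first independence, split. If there is none, *flag* $v$ and move to the next vertex.

**Stage 3: Separating all pairs.** Let $\Phi$ be the set of flagged vertices. For unflagged $x$, put $K_x=\{x\}\cup N(x)\cup\Phi$. For all such $x$ and all $J'\subseteq J\subseteq K_x$ with $|J|\le m$, list the following pairs $(v,C)$:

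- (i) $v\in J\cup\{x\}$ and $C=K_x\setminus J'$;
- (ii) if $x\in J$, also $v\in K_x$ and $C=K_x\cap(L_t\triangle J')$, where $t$ is any type if $v\in J$, and $t=\hat T(v)$ otherwise.

In addition, list (iii) all pairs with $v\in\Phi$ and $C\subseteq\Phi$. For every listed pair and every $u\ne v$, try $C$ on $(u,v)$. Return the MEC determined by the separations found.

## 5 THEORETICAL RESULTS

In this section, we give two lower bounds and show that the algorithm meets their sum. We then compare it with discovery without metadata.

### 5.1 TWO HARD FAMILIES

In the first family, the errors reorder a chain of variables. A missing edge is then visible only to tests that get this reordering right.

**Proposition 3** (Errors in a chain). *For $2\le k\le d$, we have $Q(d,k,m)=\Omega(d^2k^m)$.*

In the second family, the errors hide inside large types.

**Proposition 4** (Errors in large types). *Let $m\ge5$ and $m+1\le k\le d$. Then $Q(d,k,m)$ is $\Omega(d^{(m+1)/2})$ for odd $m$ and $\Omega(kd^{m/2})$ for even $m$.*

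Intuitively, we take two large consecutive types, hide their common causes in the later one, and hide their common effects in the earlier one. An informative test must guess one of the two hidden sets. One more common cause is disguised as a sink, and the test must guess it as well. For even $m$, the remaining error is placed in a chain. Appendix C gives both constructions.

### 5.2 THE COST OF MISTYPED VARIABLES

**Theorem 1** (Query cost with $m$ errors). *Fix $m\ge0$. Uniformly for $\max\{2,m+1\}\le k\le d$,*
$$Q(d,k,m)=\begin{cases}\Theta\big(d^2k^m+d^{(m+1)/2}\big)&\text{if $m$ is odd,}\\[2pt] \Theta\big(d^2k^m+k\,d^{m/2}\big)&\text{if $m$ is even.}\end{cases}$$
*The deterministic algorithm of Section 4 attains this order and never errs.*

*Proof sketch.* The lower bound follows from Propositions 3 and 4. The upper bound rests on three observations.

- A mistyped vertex with label in $[a,b]$ obstructs at most one end of the interval. It suffices to guess the smaller group of obstructions.
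- Outer errors can be sought within a clique, which has only $O(k)$ outer vertices.
- The right guess changes only $O(m)$ times, so the search over guesses is not repeated for each split.

The full proof is in Appendix B.

For fixed $k\ge\max\{2,m+1\}$, the cost is $\Theta(d^{\max\{2,\lceil m/2\rceil\}})$. For $k=d$, it is $\Theta(d^{m+2})$, so exhaustive search is optimal. Having few types thus halves the exponent, up to an additive constant.

*Remark 1* (Unordered types). For fixed $k$, the same order holds if labels are known only up to a permutation, as after clustering. Run the algorithm for all $k!$ permutations, stop each run at the proved bound, and pool the separations found.

### 5.3 WHEN METADATA STOPS HELPING

**Theorem 2** (No worst-case gain from noisy metadata). *Fix an even $k\ge4$. Recovering the MEC of every t-DAG with $k$ types, with probability at least $2/3$, takes $\Theta(d^{k/2})$ tests in each of the following settings.*

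1. *The learner has no metadata.*
2. *The learner has a labelling with at most $k-1$ errors.*
3. *The learner has independent metadata $M_v\sim\mu_{T(v)}$, where $\mu_1,\dots,\mu_k$ are known, mutually absolutely continuous, and independent of $d$.*

*Constants depend on $k$ and, in the third setting, on the laws $\mu_i$.*

The third setting includes all nondegenerate Gaussian components, however far apart their fixed means are. The proof is in Appendix D.

## 6 RELATED WORK

**Typed and tiered causal discovery.** Brouillard et al. [2022] introduced typing assumptions, and Brouillard et al. [2026] made the types latent. Bang and Didelez [2023] characterize equivalence under correct tiers. The guarantees in these works concern identification, and do not give the optimal number of tests when labels are wrong.

**The number of CI tests.** Mokhtarian et al. [2021] obtain bounds that are exponential in the in-degree, which is unrestricted here. Franquesa Monés et al. [2026] use $d^{O(\omega)}$ tests and prove that $2^{\Omega(\omega)}$ are necessary, where $\omega$ is the largest undirected clique size in the essential graph. Cliques of a t-DAG have at most $k$ vertices, so for fixed $k$ these clique-based lower bounds do not exceed order $d^2$. Our lower bounds have growing exponents, and our algorithm matches them. Proposition 3 adapts the device of hiding one missing edge, used by Zhang et al. [2024] and in both works above.

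**Prefix sets and elimination.** Our blocks come from the prefix sets of Shiragur et al. [2024] and Franquesa Monés et al. [2026]. Proposition 1 is essentially their descendant-closure lemma, which builds on minimal dependences [Magliacane et al., 2016]. Eliminating simplicial vertices of a moral graph is classical [Verma and Pearl, 1993], as is keeping a hypothesis until it fails [Gold, 1967].

**Imperfect advice.** Choo et al. [2023] bound the number of interventions in terms of the quality of a predicted DAG. Schubert et al. [2026] use background knowledge to speed up discovery and examine errors in it experimentally. Harviainen et al. [2026] allow errors in the CI oracle itself. To our knowledge, Theorem 1 is the first tight bound on the number of CI tests with erroneous types.

## 7 DISCUSSION

We determined the query cost of causal discovery with a fixed number $m$ of mistyped variables and more than $m$ types. The cost is governed by the number of errors, so a small error rate is not a sufficient guarantee. For fixed even $k\ge4$, a rate of $(k-1)/d$ already removes the worst-case benefit of metadata, up to a constant factor.

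The lower bounds concern worst-case graphs and algorithms that see the observational distribution only through CI answers. They do not contradict the identifiability theorem of Brouillard et al. [2026] for random graphs, and they do not bound the running time of their score-based method. The upper bounds use large conditioning sets and say nothing about sample size.

We leave open the cost for odd $k$ with $m\ge k$, and the cost under independent label errors whose probability decays with $d$.

# SUPPLEMENTARY MATERIAL

## A SPLITS AND COVERS

### A.1 SPLITTING

**Lemma 1** (Tests within a block). *For $u,v$ in a block $B$, trying $C$ returns independence exactly when $u\perp v\mid C\cap B$ in $G[B]$.*

*Proof.* Let $P$ be the union of the earlier blocks. Let $A$ be the ancestral closure of $(C\cap B)\cup\{u,v\}$ in $G[B]$. The ancestral set for the test in $G$ is $P\cup A$. No vertex of $P$ has a parent in $B$. Hence deleting $P$ from the moral graph of $G[P\cup A]$ leaves the moral graph of $G[A]$. The moralization criterion gives the claim. □

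*Proof of Proposition 1.* Vertices in different blocks are nonadjacent in $\Gamma$. For vertices in the same block, trying $V$ decides adjacency by Lemma 1.

Now let $uv\in\Gamma$ and $u\perp v\mid C$, with $u,v\notin C$. Using at most $d$ tests, compute
$$D=\{w\notin C\cup\{u,v\}:\ u\not\perp v\mid C\cup\{w\}\}.$$
We claim that $D$ is closed under descendants. Put $A=\mathrm{An}(C\cup\{u,v\})$. Adding a vertex of $A$ to $C$ enlarges the separator without changing the relevant moral graph, so $D\cap A=\emptyset$.

Let $w\in D$ and let $w'$ be a descendant of $w$. Then $w'\notin A\cup\mathrm{An}(\{w\})$. The moral graph on $A\cup\mathrm{An}(\{w\})$ has a path from $u$ to $v$ that avoids $C$. This path also avoids $w'$ and lies in the moral graph on $A\cup\mathrm{An}(\{w'\})$. Thus $w'\in D$, proving the claim.

Every common child of $u$ and $v$ lies in $D$. Since $u,v$ are adjacent in $\Gamma$ but not in $G$, their block $B$ contains such a child. Replace $B$ by $B\setminus D$ followed by $B\cap D$. Both parts are nonempty, and no edge points from the second to the first. The vertices $u,v$ no longer have a common child in their block. □

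### A.2 COVERS

For $W\subseteq V$, let $\Gamma_W$ be the graph on $W$ that joins two vertices of one block when trying $W$ on them returns dependence. It takes at most $d^2$ tests to compute, and $\Gamma_V=\Gamma$.

**Lemma 2** (Elimination).
1. *Every local family contained in $W$ is a clique of $\Gamma_W$.*
2. *A vertex of $W$ with no descendant in $W$ is simplicial in $\Gamma_W$.*
3. *Let $R\supseteq\Gamma_W$ be a graph on $W$, and let $X$ be a set of simplicial vertices of $R$. Then $\Gamma_{W\setminus X}\subseteq R[W\setminus X]$.*

*Proof.* Delete from $G$ all edges between blocks, and let $\Sigma_W$ be the moral graph of the ancestral closure of $W$ in the resulting DAG. By Lemma 1, two vertices are adjacent in $\Gamma_W$ exactly when $\Sigma_W$ joins them by a path with no interior vertex in $W$. This gives the first claim.

If $x\in W$ has no descendant in $W$, it has no child in that ancestral closure. Its neighbors in $\Sigma_W$ are therefore its parents, which are pairwise adjacent. Two paths of the above kind that start at $x$ can thus be joined while bypassing $x$. This gives the second claim.

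For the third, let $uv\in\Gamma_{W\setminus X}$. Since $\Sigma_{W\setminus X}\subseteq\Sigma_W$, there is a path from $u$ to $v$ in $\Sigma_W$ whose interior meets $W$ only in $X$. Its vertices in $W$ form a path in $R$ with interior in $X$. A shortest such path has no interior vertex, because a simplicial vertex could be skipped. So $uv\in R$. □

*Proof of Proposition 2.* For the first part, set $W_1=V$. Obtain $W_{i+1}$ by removing all simplicial vertices of $\Gamma_{W_i}$. For each removed vertex, output the vertex together with its neighbors in $\Gamma_{W_i}$.

By Lemma 2(2), each step removes all vertices of the largest remaining type, so there are at most $k$ steps. By Lemma 2(3), every $\Gamma_{W_i}$ is a subgraph of $\Gamma$, so the $d$ output sets are cliques of $\Gamma$. By Lemma 2(1), each local family lies in the set output for any of its earliest removed vertices.

For the second part, compute $\Gamma$ and delete simplicial vertices until none is left. Let $W$ be the remaining set. If $W=\emptyset$, then $\Gamma$ is chordal.

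Otherwise, repeated use of Lemma 2(3) gives $\Gamma_W\subseteq\Gamma[W]$. The inclusion is strict, since $\Gamma_W$ has a simplicial vertex by Lemma 2(2) and $\Gamma[W]$ has none. Computing $\Gamma_W$ therefore reveals an edge of $\Gamma$ together with a separating set. Split and repeat. Each repetition costs $O(d^2)$ tests. □

## B PROOF OF THEOREM 1

The lower bound follows from Propositions 3 and 4. For $m\le4$, Proposition 3 alone suffices, because the first term dominates.

For the upper bound, assume $m\ge1$. Fix a typing $T$ as in Definition 2 and put $V_t=\{v:T(v)\le t\}$. Suppose $v$ has type $t$ or $t+1$. Then $V_t$ is a screen for $v$, and so is $K\cap V_t$ for any $K$ containing the local family of $v$.

**Step 1: One guess always succeeds in Stage 1.** For the current interval, define
$$E^-=\{v:a\le\hat T(v)\le b,\ T(v)<a\},\qquad E^+=\{v:a\le\hat T(v)\le b,\ T(v)>b\}.$$
These are disjoint sets of mistyped vertices, none of them outer. If $|E^-|\le|E^+|$, put $(F^*,t)=(E^-,a-1)$. Otherwise, put $(F^*,t)=(E^+,b)$. In either case,
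$$V_t=L_t\triangle F^*\triangle J^*,$$
where $J^*$ consists of mistyped outer vertices. In particular, $|J^*|\le m-2|F^*|=j$.

Consider the selected clique with label $a$ in the first case and with label $b$ in the second. It has $m+2$ vertices, so two of them, $u$ and $v$, are correct. They have the same type, so trying any screen for $v$ separates them.

If $m\le4$ and $j\le1$, then $\mathcal L(F^*)$ contains $V_t$. In the other cases, choose $K$ in the cover containing the local family of $v$.

- If $m\le4$, then $J=J^*\cap K$ gives the screen $K\cap V_t$.
- If $m\ge5$ and $J^*\subseteq K$, then $J=J^*$ gives $V_t$.
- If $m\ge5$ and $J^*\not\subseteq K$, then $J=J^*\cap K$ has size at most $j-1$ and gives $K\cap V_t$.

So the guess $F^*$ succeeds.

**Step 2: Each guess fails $O(m)$ times.** The value $a$ only increases and $b$ only decreases. Hence each mistyped vertex enters and leaves each of $E^-$ and $E^+$ at most once. Stage 1 therefore consists of at most $4m+1$ periods in which $F^*$ is constant. Within a period the pointer cannot pass $F^*$, so each guess fails at most once.

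**Step 3: The cost of Stage 1.** When a cover is computed, its sets are cliques of $H$. Each therefore has at most $(m+1)k$ outer vertices.

First let $m\ge5$. By the clique count for chordal graphs, $|\mathcal L(F)|=O(dk^{j-1})$ if $j\ge1$. If $j=0$, the list has at most two sets. There are $O(d^f)$ guesses of size $f$, so by Step 2 the failures cost
$$O\Big(d^{\lfloor m/2\rfloor}+\sum_{0\le f<m/2}d^{f+1}k^{m-2f-1}\Big).$$
The summands form a geometric progression, so the largest is the first or the last. The first is $dk^{m-1}$. The last is $d^{(m+1)/2}$ for odd $m$ and $kd^{m/2}$ for even $m$. There are at most $k+1$ covers and fewer than $d$ splits, so the covers cost $O(d^3)$. This is within the claimed bound because $m\ge5$.

Now let $m\le4$. A list has $O(dk^j)$ sets if $j\ge2$, and $O(d^j)$ sets if $j\le1$. If $j\ge1$ then $|F|\le1$, and if $j=0$ then $|F|\le2$. The failures therefore cost $O(d^2k^m)$. The covers cost $O(k^2d^2)$ and are computed only if $m\ge2$.

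In both cases, each success makes a split. There are thus fewer than $d$ successes, and they cost $O(d^2k^m)$ in total. At the end, every clique of $H$ has at most $(m+1)k$ vertices.

**Step 4: Stage 2 flags only mistyped vertices.** Suppose $v$ is correct. Among the $m+1$ disjoint pairs, one consists of two correct vertices. Both have type at most $T(v)$, so neither is a descendant of $v$. They lie in the block of $v$ and are nonadjacent in $\Gamma$, so at least one is not a parent of $v$. The list (1) contains a screen $K\cap V_{T(v)}$, which separates that vertex from $v$. Hence $v$ is not flagged.

Each search ends in a split or a flag, so there are at most $d+m$ searches. Each costs $O(dk^m)$ tests. With the cover, Stage 2 costs $O(d^2k^m)$.

If $v$ finishes its turn unflagged, take a maximal collection of disjoint nonadjacent pairs in $N(v)$. It has at most $m$ pairs, and the rest of $N(v)$ is a clique. So $|N(v)|\le(m+1)k+2m$. This bound persists because $H$ only loses edges. Thus $|K_x|=O(k)$ for all unflagged $x$.

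**Step 5: Stage 3 lists a screen for every vertex.** Fix $v$. If its local family lies in $\Phi$, case (iii) supplies a screen. Otherwise, let $x$ be the last unflagged vertex of this family in the order of Stage 2. The family is a clique of $H$, so it lies in $K_x$. Let $J$ be the set of mistyped vertices in $K_x$. By Step 4, $\Phi\subseteq J$.

Suppose $x$ is correct. Every correct vertex of $K_x$ equals or precedes $x$, so its type is at most $T(x)\le T(v)$. All descendants of $v$ in $K_x$ therefore lie in $J$. Moreover, if $v\ne x$, then $T(v)>T(x)$, which forces $v\in J$. Case (i) supplies a screen, with $J'$ the set of descendants of $v$ in $K_x$.

Suppose $x$ is mistyped. Then $x\in J$, and case (ii) with $t=T(v)$ supplies the screen $K_x\cap V_t$.

In every nonadjacent pair, one vertex is not a descendant of the other. Stage 3 therefore separates all nonadjacent pairs and returns the true MEC.

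**Step 6: The cost of Stage 3.** For each $x$, case (i) lists $O(k^m)$ pairs. In case (ii), there are $O(k^{m-1})$ sets $J$ containing $x$, and $O(k)$ choices of $(v,t)$ for each. Case (iii) lists $O(1)$ pairs. So $O(dk^m)$ pairs are listed, and each takes fewer than $d$ tests.

Adding the three stages and the $O(d^2)$ tests for splits and restarts completes the proof. □

## C LOWER BOUNDS

Throughout, we may assume that $d$ is large in terms of $m$. Conditioning sets exclude the two tested vertices.

### C.1 A GENERAL BOUND

**Lemma 3** (Default answers). *Let $G$ be random and let the labelling be fixed. Suppose every test has a fixed default answer, from which the true answer differs with probability at most $\delta$. Suppose also that no MEC has probability above $\pi$. Then an algorithm with at most $q$ tests succeeds with probability at most $q\delta+\pi$.*

*Proof.* Fix the algorithm's random bits and run it on the default answers for at most $q$ tests. With probability at least $1-q\delta$, all these answers are true. On that event, the real run coincides with this fixed run, whose output is the MEC of $G$ with probability at most $\pi$. Now average over the random bits. □

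### C.2 PROOF OF PROPOSITION 3

With two correctly labelled types of nearly equal size, there are $2^{\lfloor d^2/4\rfloor}$ possible skeletons. For fixed random bits, an algorithm with $q$ tests has at most $2^q$ outputs. So $Q=\Omega(d^2)$, and we may assume that $k$ is large in terms of $m$.

**Construction.** Put $r=\min\{k-m-1,\lfloor d/2\rfloor\}=\Theta(k)$. Form $\lfloor d/(2r)\rfloor$ disjoint groups of $r$ vertices, and let $U$ be the remaining vertices. Then $|U|\ge d/2$. Give $U$ label $1$, and give the $i$-th vertex of each group label $m+1+i$.

Choose the following uniformly:

- a vertex $u\in U$;
- a group, and a vertex $v$ in it whose position lies in $[2,r/2]$;
- a set $F$ of $m$ vertices of that group with positions above $r/2$.

There are $N=\Omega(d^2k^m)$ choices. Give the vertices of $F$ the types $2,\dots,m+1$, and let every other type equal the label.

Let $G^+$ contain all edges from $U$ to the groups and all edges within each group, directed by type. Let $G$ be $G^+$ without $u\to v$. The labelling has $m$ errors. The skeleton and v-structures of $G^+$ do not depend on the choices, so we use its answers as defaults.

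**Tests that differ from the default.** Let $A$ be the parents of $v$ in its group. This set is nonempty, so $G$ and $G^+$ have the same ancestor relation.

Suppose $y\perp z\mid C$ holds in $G$ but not in $G^+$, and put $W=\mathrm{An}(C\cup\{y,z\})$. The two moral graphs on $W$ must differ. This requires $v\in W$. It also requires that no descendant of $v$ lies in $W$, since the family of such a descendant contains $U\cup A\cup\{v\}$. Hence $v\in C\cup\{y,z\}$.

The vertices of $A$ are children of all of $U$, so the two moral graphs differ only in the edge $uv$. Some path from $y$ to $z$ that avoids $C$ must use this edge. Thus $u,v\notin C$, and $v\in\{y,z\}$.

Every vertex of $A\cup(U\setminus\{u\})$ is a common neighbor of $u$ and $v$ in the moral graph of $G[W]$. Each must lie in $C$, or it would give a detour around $uv$. Therefore $U\setminus C=\{u\}$, and $C$ meets the group of $v$ exactly in $A$.

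Once $v\in\{y,z\}$ is chosen, the test determines $u$ and $A$, and hence $F$. So $\delta\le2/N$. The skeleton determines $u$, so $\pi\le2/d$. Lemma 3 gives $Q=\Omega(N)$. □

### C.3 PROOF OF PROPOSITION 4

Put $s=\lceil m/2\rceil\ge3$ and $n=\lfloor d/4\rfloor$. If $m$ is even and $k\ge4s+2$, put $h=\min\{k-2s-1,n\}=\Theta(k)$. Otherwise, put $h=0$.

**Construction.** Partition $V$ into fixed sets $Y,W_1,W_2,W_3$ with $|Y|=h$, $|W_1|=|W_2|=n$ and $|W_3|\ge n$. Choose independently and uniformly
$$x\in W_3,\qquad A\subseteq W_2,\qquad Z\subseteq W_1,\qquad y\in Y,$$
where $|A|=|Z|=s-1$. If $h=0$, omit $y$ and every condition on it below.

Label the vertices of $Y$ by $1,\dots,h$. Each vertex of $Y\setminus\{y\}$ has its label as its type. Assign the types after $h$ in the following order.

| Vertices | Number of types | Arrangement |
|---|---|---|
| $x$ | $1$ | |
| $A$ | $s-2$ | two vertices in the last type, one in each other |
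| $W_1\setminus Z$ | $1$ | |
| $W_2\setminus A$ | $1$ | |
| $Z$ | $s-2$ | two vertices in the first type, one in each other |
| $y$ | $1$ | |
| $W_3\setminus\{x\}$ | $1$ | |

Include every edge from an earlier type to a later type, except the edges from $x$ to $W_3\setminus\{x\}$. Label all of $W_1$, $W_2$ and $W_3$ with the types of $W_1\setminus Z$, $W_2\setminus A$ and $W_3\setminus\{x\}$, respectively. The labelling does not depend on the random choices.

If $h=0$, there are $2s\le k$ types and $2s-1\le m$ errors. If $h>0$, there are $h+2s+1\le k$ types and $2s=m$ errors.

**Default answers.** The default answer to $u\perp v\mid C$ is independence exactly when $u,v\in W_3$ and $C\supseteq V\setminus W_3$.

For $u,v\in W_3$, this answer is always true. At least one of the two is a sink with parent set $V\setminus W_3$, so the condition is sufficient by the local Markov property. Every vertex outside $W_3$ is adjacent to both and is a parent of that sink, so the condition is also necessary.

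**Tests that differ from the default.** Every other nonadjacent pair shares a type and lies in $A$, $W_1\setminus Z$, $W_2\setminus A$ or $Z$. All vertices of earlier types are common parents of the pair, and all vertices of later types are common children. A separating set $C$ must contain the former and avoid the latter. In particular,
$$C\cap W_3=\{x\},\qquad Y\setminus C=\{y\}.$$
If the pair lies in $A$ or in $W_1\setminus Z$, we also have
$$(C\cup\{u,v\})\cap W_2=A.$$
If it lies in $W_2\setminus A$ or in $Z$, we instead have
$$W_1\setminus C=Z.$$
A fixed test can thus differ from its default only for one value of $(x,y,A)$ or one value of $(x,y,Z)$. Hence
$$\delta\le\frac{2}{n\,\max\{h,1\}\binom{n}{s-1}}.$$

The skeleton determines $A$ as the set of vertices of $W_2$ with at most one non-neighbor in $W_2$. So $\pi\le1/\binom{n}{s-1}$, and Lemma 3 gives $Q=\Omega(\max\{h,1\}\,d^s)$.

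For odd $m$, this is the claim. For even $m$, we have $\max\{h,1\}=\Theta(k)$, because $k$ is bounded in terms of $m$ when $h=0$. □

## D PROOF OF THEOREM 2

Write $k=2s$. In this appendix, constants may depend on $k$.

### D.1 UPPER BOUND WITHOUT METADATA

We use the tools of Section 4.1, which need no labels. Call a type *settled* if no edge of $\Gamma$ joins two vertices of that type. A settled type stays settled.

**Lemma 4** (Screens from both ends). *Let $0\le i<s$, and suppose the first $i$ and last $i$ types are settled. With $O(d^2)$ tests, one can list $O(d^i)$ sets that include a screen for every vertex of type $i+1$ or $k-i$.*

*Proof.* A vertex of type $i+1$ has at most $i$ parents in its block, since they form a clique of $\Gamma$. So list all sets of size at most $i$.

Now let $v$ have type $k-i$. If $i=0$, list $V$. Otherwise, compute $\Gamma$ and a plain cover, and consider a cover set $K$ containing the local family of $v$.

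If $K$ has no vertex of type $k$, it has at most $i-1$ vertices of types above $k-i$. Removing them gives a screen.

If $z\in K$ has type $k$, then $z$ is a sink, so its $\Gamma$-neighborhood is a clique. This neighborhood contains $K\setminus\{z\}$ and has no vertex of type $k$. Again, removing at most $i-1$ vertices gives a screen.

It therefore suffices to list all cover sets and all $\Gamma$-neighborhoods, each with at most $i-1$ vertices removed. There are $O(d^i)$ such sets. □

For $i=0,\dots,s-2$, form this list and go through all pairs of vertices. If a pair is currently an edge of $\Gamma$, try the list on it and split at the first independence. This settles types $i+1$ and $k-i$ with $O(d^{i+2})$ tests.

Next, form the list for $i=s-1$. While $H$ has a clique of $k+1$ vertices, select its edges and try the list on them. Two of its vertices share a type. Since they are adjacent in $\Gamma$, this type is $s$ or $s+1$. The list therefore separates them, and we split. Fewer than $d$ such searches occur, at a total cost of $O(d^s)$.

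Finally, compute a plain cover. Its sets have at most $k$ vertices. For every cover set $K$, every $C\subseteq K$, every $v\in K$ and every $u\ne v$, try $C$ on $(u,v)$. These $O(d^2)$ tests include a screen for every vertex and so determine the MEC.

The total is $O(d^s)$. The bound applies in all three settings, since the learner can ignore its metadata.

### D.2 LOWER BOUNDS

For $k=4$, use the bipartite graphs at the start of Appendix C.2. Their types are fixed, so the metadata are independent of the edges. All three settings therefore need $\Omega(d^2)$ tests.

For $k\ge6$, use the construction of Appendix C.3 with $m=k-1$ and $h=0$. It has $\delta=O(d^{-s})$ and $\pi\to0$. This proves the bound in the first two settings.

For the third, introduce a reference experiment with the same random graph, in which $M_v\sim\mu_{\hat T(v)}$. The metadata are now independent of the graph and act as random bits. By Lemma 3, an algorithm limited to $q$ tests succeeds in this experiment with probability at most $q\delta+\pi$.

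The density of the true experiment with respect to the reference experiment is
$$\rho=\prod_{v:\,T(v)\ne\hat T(v)}\frac{\mathrm d\mu_{T(v)}}{\mathrm d\mu_{\hat T(v)}}(M_v).$$
The product has $k-1$ factors, and the pairs of types and labels in it are the same for every instance. Under the true experiment, $\rho$ is therefore almost surely finite, with a law that does not depend on $d$.

Choose $\Lambda$, independently of $d$, such that $\Pr(\rho>\Lambda)\le1/3$. The true success probability is then at most
$$\tfrac13+\Lambda(q\delta+\pi).$$
For this to reach $2/3$, we need $q=\Omega(d^s)$. □
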